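# Hyperbolicity and Disconjugacy of Hermitian Matrix Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $P(\lambda)$ be an $n\times n$ Hermitian matrix polynomial of degree $\ell$ with positive definite leading coefficient. We show that if $P$ is hyperbolic, or only weakly hyperbolic, then no nontrivial solution of $P(d/dt)x=0$ has $\ell$ real zeros, whatever the value of $n$. Conversely, outside a set of measure zero this property implies hyperbolicity, and $P$ is hyperbolic exactly when the property survives all small Hermitian perturbations. The proof also gives a discrete analogue: if $P$ is weakly hyperbolic with positive eigenvalues, then every nonzero vector polynomial multiple of $P$ has at least $\ell+1$ terms. For such $P$ it follows that a root-squaring iteration, which extends cyclic reduction to arbitrary degree, cannot break down in exact arithmetic. If $P$ is also hyperbolic, the iteration certifies this in an explicitly bounded number of steps. For quadratics we determine all the disconjugate systems. When the damping is positive definite and the stiffness positive semidefinite, they are exactly those for which the middle coefficient in cyclic reduction stays positive definite forever.

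**Key words.** matrix polynomial, hyperbolic, overdamped, disconjugacy, Chebyshev system, Descartes' rule of signs, block Vandermonde matrix, cyclic reduction, Graeffe iteration, spectral order

**AMS subject classifications.** 15A22, 34C10, 41A50, 47A56, 65F15

## 1. Introduction.

The matrix polynomial

$$P(\lambda)=\sum_{i=0}^{\ell}\lambda^iP_i,\qquad P_i=P_i^*\in\mathbb C^{n\times n},\quad P_\ell>0, \tag{1.1}$$

governs the differential system

$$P(d/dt)\,x(t)=0,\qquad x:\mathbb R\to\mathbb C^n. \tag{1.2}$$

Here $X>0$ and $X\ge0$ mean that $X$ is positive definite and positive semidefinite, respectively. Throughout, $P$ has the form (1.1). We compare an algebraic property of $P$ with a dynamical property of (1.2).

**Definition 1.1.** *$P$ is weakly hyperbolic if, for every nonzero $\xi\in\mathbb C^n$, the scalar polynomial $\xi^*P(\lambda)\xi$ has only real zeros. It is hyperbolic if these zeros are always real and distinct.*

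**Definition 1.2.** *$P$ is disconjugate if every nontrivial solution of (1.2) has at most $\ell-1$ real zeros, counted with multiplicity.*

A zero is a time at which the whole vector $x(t)$ vanishes. The solution space has dimension $\ell n$, so $\ell-1$ zeros can always be prescribed. Disconjugacy says that any $\ell$ samples, however spaced, determine exactly one trajectory.

For $n=1$, weak hyperbolicity and disconjugacy are equivalent [2]. The case $\ell=2$ explains the word *overdamped*: such an oscillator passes through equilibrium at most once. For systems, Duffin [3] defined overdamping algebraically, through the forms $\xi^*P(\lambda)\xi$. His theory was extended to arbitrary degree by Markus, Matsaev, and Russu [13]; see Markus [12, Sec. 31].

Guo, Higham, and Tisseur [5], building on Guo and Lancaster [6], showed that cyclic reduction detects overdamping of a quadratic. Their test rests on the fact that certain iterates $B_k$ stay positive definite. They observed that this can also happen without overdamping.

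Our first aim is to identify what hyperbolicity means for the solutions of (1.2). Our second is to use the answer to explain the cyclic reduction test and carry it to every degree. The main result is the following.

**Theorem 1.3.** *Fix $n$ and $\ell$, and consider polynomials of the form (1.1).*

(a) *Every weakly hyperbolic $P$ is disconjugate.*

(b) *Outside a set of measure zero, every disconjugate $P$ is hyperbolic.*

(c) *$P$ is hyperbolic if and only if all polynomials (1.1) in some neighborhood of $P$ are disconjugate.*

By part (b), real eigenvalues alone are generally not enough for disconjugacy.

For $\ell=2$, part (a) follows from an energy argument of the kind used by Hartman and Wintner [8]. Choose $\mu$ with $P(\mu)\le0$, put $x=e^{\mu t}u$, multiply the equation for $u$ by $u^*$, and integrate the real part between two zeros. For $\ell\ge3$ there are several separating points $\mu$, and this argument does not apply. The scalar proof is unavailable too, since Rolle's theorem fails for vector functions. We instead apply Rolle's theorem to a scalar dual problem. This gives a quadratic inequality, which can be summed over the eigenvalues of $P$ with positive semidefinite matrix weights.

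The closest earlier result in higher degree that we know is the invertibility of the block Vandermonde matrix of the solvents of a hyperbolic polynomial [12], [14]. It corresponds to the case in which all the zeros coincide. Niendorf and Voss [15] detect hyperbolicity in arbitrary degree by safeguarded iteration, and Higham, Mackey, and Tisseur [9] construct definite linearizations. The connection between cyclic reduction and root squaring is described by Bini, Gemignani, and Meini [1].

Section 3 establishes the scalar inequality. Section 4 proves Theorem 1.3(a), together with a matrix form of Descartes' rule of signs, and section 5 proves the converse statements. Section 6 describes all disconjugate quadratics and identifies the quadratics whose iterates $B_k$ stay positive definite. Section 7 treats root squaring in arbitrary degree, and section 8 gives two examples.

## 2. Preliminaries.

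We use the following known facts [12, Sec. 31]. For (a) see also [9], and for (b) see the statement of [12, Thm. 31.5] in [7, Sec. 2].

**Theorem 2.1.**

(a) *$P$ is hyperbolic if and only if there are $\mu_0<\dots<\mu_\ell$ with $(-1)^{\ell-j}P(\mu_j)>0$ for all $j$. The eigenvalues are then real and semisimple. Each interval $(\mu_{j-1},\mu_j)$ contains $n$ of them, with $n$ linearly independent eigenvectors.*

(b) *If $P$ is weakly hyperbolic, there are $\mu_1\le\dots\le\mu_{\ell-1}$ such that, for every $\xi\ne0$, the zeros $r_j(\xi)$ of $\xi^*P(\lambda)\xi$ satisfy*

$$r_1(\xi)\le\mu_1\le r_2(\xi)\le\dots\le\mu_{\ell-1}\le r_\ell(\xi).$$

In case (a) we call the eigenvalues in $(\mu_{j-1},\mu_j)$ the $j$th *group*. If $\Lambda_j$ is the diagonal matrix of these eigenvalues and $V_j$ a matrix of corresponding eigenvectors, then $S_j=V_j\Lambda_jV_j^{-1}$ is a *solvent*, that is, $\sum_iP_iS_j^i=0$.

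In case (b), $P(\mu)$ is definite below the smallest eigenvalue and above the largest. Taking any $\mu_0$ and $\mu_\ell$ in these two regions, we have

$$(-1)^{\ell-j}P(\mu_j)\ge0,\qquad j=0\colon\ell. \tag{2.1}$$

If $\mu_j=\mu_{j+1}$ for some $j$, then $r_{j+1}(\xi)=\mu_j$ for every $\xi$, and hence $P(\mu_j)=0$.

**Lemma 2.2.** *Let $\mu_0<\dots<\mu_\ell$ satisfy (2.1), and put $w(z)=\prod_j(z-\mu_j)$. Then*

$$M(z):=w(z)P(z)^{-1}=zP_\ell^{-1}+M_\infty-\sum_\lambda\frac{M_\lambda}{z-\lambda}, \tag{2.2}$$

*where the sum is over finitely many real $\lambda$, $M_\infty$ is Hermitian, and $M_\lambda\ge0$.*

*Proof.* Partial fractions give $P(z)/w(z)=\sum_jW_j/(z-\mu_j)$, where $W_j=P(\mu_j)/w'(\mu_j)\ge0$ and $\sum_jW_j=P_\ell$. In the upper half-plane this matrix has negative definite imaginary part, so $M(z)$ has positive definite imaginary part. Each $\xi^*M(z)\xi$ with $\xi\neq0$ is therefore a real rational function mapping the upper half-plane into itself. Its poles are real and simple, with negative residues. Polarization and the expansion at infinity give (2.2). $\square$

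We also need two classical facts about exponentials [10]. For real $t_i$, a nonzero solution of $\prod_{i=1}^m(d/dz-t_i)p=0$ has at most $m-1$ real zeros, counted with multiplicity. If the $t_i$ and $z_j$ are strictly increasing, then $\det[e^{t_iz_j}]>0$.

## 3. An inequality for Chebyshev spaces.

Let $\mathcal F$ be an $m$-dimensional complex space of entire functions, with a basis that is real on $\mathbb R$. It is a *Chebyshev space* on an open interval $\mathcal J$ if each nonzero member has at most $m-1$ zeros there, counted with multiplicity. For nodes $\mu_0<\dots<\mu_m$ in $\mathcal J$ there is then a nonzero real vector $b$, unique up to scaling, such that

$$\sum_{j=0}^mb_jp(\mu_j)=0\quad\text{for all }p\in\mathcal F. \tag{3.1}$$

None of the $b_j$ is zero.

**Definition 3.1.** *A Chebyshev space $\mathcal F$ is admissible on $\mathcal J$ if, for all such nodes, all $\lambda\in[\mu_0,\mu_m]$, and all $p\in\mathcal F$ with $p(\lambda)=0$,*

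$$\sum_{j,k=0}^m|\mu_j-\mu_k|\,\bar q_jq_k\le0,\qquad\text{where } q_j=b_j\frac{p(\mu_j)}{\mu_j-\lambda}. \tag{3.2}$$

*The quotient is read as $p'(\lambda)$ when $\mu_j=\lambda$.*

Inequality (3.2) passes to limits. Indeed, $b$ is a vector of cofactors, and if $f\in\mathcal F$ has $f(\lambda)\ne0$, then the members vanishing at $\lambda$ are the functions $p-p(\lambda)f/f(\lambda)$ with $p\in\mathcal F$. We may therefore take limits in $\lambda$, in the nodes, and locally uniformly in a basis of $\mathcal F$, provided the nodes remain distinct and the space remains Chebyshev.

**Lemma 3.2.** *Let $\mu_0<\dots<\mu_m$ and $\lambda\in\mathbb R$. Suppose that $\mu_j-\lambda=\alpha_j-\beta_j$, where $\alpha_j\ge0$ is nondecreasing in $j$ and $\beta_j\ge0$ is nonincreasing. If $q\in\mathbb C^{m+1}$ satisfies $\sum_j\alpha_jq_j=\sum_j\beta_jq_j=0$, then $\sum_{j,k}|\mu_j-\mu_k|\bar q_jq_k\le0$.*

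*Proof.* With $c_j=\alpha_j+\beta_j$ we have

$$\alpha_{\min(j,k)}+\beta_{\max(j,k)}=\tfrac12\bigl(c_j+c_k-|\mu_j-\mu_k|\bigr).$$

The matrix on the left is a nonnegative combination of principal blocks of ones, so it is positive semidefinite. Evaluate its quadratic form at $q$ and use $\sum_jc_jq_j=0$. $\square$

The next result supplies the two families of spaces that we need.

**Theorem 3.3.** *The following spaces are admissible.*

(a) *The solution space of $\prod_{i=1}^m(d/dz-t_i)p=0$, on $\mathbb R$, for real $t_1\le\dots\le t_m$.*

(b) *The span of $z^{t_1},\dots,z^{t_m}$, on $(0,\infty)$, for integers $0\le t_1<\dots<t_m$.*

*Proof.* Both are Chebyshev spaces. In (a), the divided differences of $e^{tz}$ with respect to $t$ form a basis that depends continuously on the $t_i$. We may therefore assume in both cases that the $t_i$ are distinct and that $\lambda\in(\mu_0,\mu_m)$ is not a node.

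For real $t$, put $K(t,z)=e^{tz}$ in case (a) and $K(t,z)=z^t$ in case (b). For $\tau=(\tau_1<\dots<\tau_m)$ let

$$d_j(\tau)=\det\,[K(\tau_i,\mu_k)]_{1\le i\le m,\ k\ne j}>0.$$

A sum $\sum_jc_jK(t,\mu_j)$ vanishes at every $\tau_i$ exactly when $c$ is proportional to $\bigl((-1)^jd_j(\tau)\bigr)_j$. In particular, we may take $b_j=(-1)^jd_j(\mathbf t)$, where $\mathbf t=(t_1,\dots,t_m)$.

*Step 1: monotone ratios.* If $\tau'\ge\tau$ entrywise, then $d_j(\tau')/d_j(\tau)$ is nonincreasing in $j$. This kind of monotonicity is known; compare [11]. To prove it, change the entries one at a time, starting with the last. We may thus suppose that the tuples differ in a single entry. Let $E$ be the matrix of values of $K$ with rows indexed by $\tau\cup\tau'$, in increasing order, and columns indexed by the nodes. For $j<k$, Jacobi's determinant identity gives

$$d_j(\tau')d_k(\tau)-d_k(\tau')d_j(\tau)=\det E\,\det E'>0.$$

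Here $E'$ omits columns $j,k$ and the two rows in which the tuples differ.

*Step 2: Rolle's theorem.* Put $t_0=t_1-1$ and $t_{m+1}=t_m+1$. Choose nontrivial real sums

$$\omega^\pm(t)=\omega^\pm_*K(t,\lambda)+\sum_{j=0}^m\omega_j^\pm K(t,\mu_j)$$

such that $\omega^-$ vanishes at $t_0,\dots,t_m$ and $\omega^+$ vanishes at $t_1,\dots,t_{m+1}$. Each sum has $m+2$ terms, so it has no other zeros. Both vanish at $\mathbf t$, and hence

$$\sum_j\omega_j^\pm p(\mu_j)=0\quad\text{if }p\in\mathcal F\text{ and }p(\lambda)=0. \tag{3.3}$$

Now consider the nontrivial sums

$$\chi^\pm(t)=\sum_j(\mu_j-\lambda)\omega_j^\pm K(t,\mu_j).$$

With $g(t)=\omega^\pm(t)/K(t,\lambda)$, the value $\chi^\pm(t)$ is a positive multiple of $g'(t)$ in case (a), and of $g(t+1)-g(t)$ in case (b). It follows that $\chi^\pm$ has a zero in $[t_i,t_{i+1})$ whenever $t_i$ and $t_{i+1}$ are consecutive zeros of $\omega^\pm$. In (a) this is Rolle's theorem. In (b), the function $g(t+1)-g(t)$ takes the values $g(t_i+1)$ and $-g(t_{i+1}-1)$ at the ends of $[t_i,t_{i+1}-1]$, and their product is nonpositive.

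Thus $\chi^\pm$ vanishes on a strictly increasing tuple $\tau^\pm$, with $\tau^-\le\mathbf t\le\tau^+$. After rescaling $\omega^\pm$,

$$\rho_j^\pm:=\frac{(\mu_j-\lambda)\omega_j^\pm}{b_j}=\frac{d_j(\tau^\pm)}{d_j(\mathbf t)}>0.$$

By Step 1, $\rho^-_j$ is nondecreasing and $\rho^+_j$ is nonincreasing. By (3.3), the numbers $q_j$ in (3.2) satisfy $\sum_j\rho_j^\pm q_j=0$.

*Step 3: the splitting.* The combinations of $K(\cdot,\lambda)$ and the $K(\cdot,\mu_j)$ that vanish at $\mathbf t$ form a two-dimensional space. It is spanned by $\omega^-$ and $\omega^+$, and it contains $\sum_jb_jK(\cdot,\mu_j)$. Comparing coefficients gives real numbers $a,a'$ with

$$\mu_j-\lambda=a\rho_j^--a'\rho_j^+,\qquad j=0\colon m.$$

The left side takes both signs, so $aa'>0$. It increases strictly with $j$, so $a,a'>0$. Lemma 3.2 now gives (3.2). $\square$

To handle coincident separating points we need one more property.

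**Lemma 3.4.** *If $\mathcal F$ is admissible on $\mathcal J$, $\dim\mathcal F=m\ge2$, and $a\in\mathcal J$, then*

$$\mathcal F_a=\{\,p(z)/(z-a):p\in\mathcal F,\ p(a)=0\,\}$$

*is admissible on $\mathcal J$ and has dimension $m-1$.*

*Proof.* Clearly $\mathcal F_a$ is a Chebyshev space of dimension $m-1$. By continuity we may assume that $a$, $\lambda$, and the $m$ given nodes are distinct. Adjoin $a$ to the nodes, and let $b$ be the relation (3.1) for $\mathcal F$ on the enlarged set. The numbers $b_j(\mu_j-a)$ then give the relation for $\mathcal F_a$. If $p(a)=p(\lambda)=0$, the functions $p$ and $p/(z-a)$ produce the same $q_j$ at the original nodes, and $p$ produces zero at the new node. The two inequalities (3.2) are therefore identical. $\square$

## 4. Disconjugacy of weakly hyperbolic polynomials.

The following lemma transfers the scalar inequality to matrices. We write $\mathcal F^n$ for the vector functions with components in $\mathcal F$.

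**Lemma 4.1.** *Let $\mu_0<\dots<\mu_\ell$ satisfy (2.1), and let $\nu_0<\dots<\nu_m$ be $m+1$ consecutive points among them. Let $\mathcal F$ be an $m$-dimensional space that is admissible on an interval containing $[\nu_0,\nu_m]$. If $y\in\mathcal F^n$ and $P^{-1}y$ has no pole in $[\nu_0,\nu_m]$, then $y=0$.*

*Proof.* In the notation of Lemma 2.2, the function $h=My=wP^{-1}y$ is analytic on $[\nu_0,\nu_m]$ and vanishes at every $\nu_j$. In particular, $M_\lambda y(\lambda)=0$ for each pole $\lambda$ of $M$ in this interval. All the functions

$$g_\lambda(z)=\frac{M_\lambda^{1/2}y(z)}{z-\lambda}$$

are therefore analytic on the interval, and

$$h(z)=(zP_\ell^{-1}+M_\infty)y(z)-\sum_\lambda M_\lambda^{1/2}g_\lambda(z). \tag{4.1}$$

Let $b$ be the relation (3.1) for the nodes $\nu_j$, and put

$$\pi_j=b_jy(\nu_j),\qquad s_j=\pi_0+\dots+\pi_j,\qquad s_{-1}=0.$$

Then $s_m=0$, and so

$$c_j:=s_j+s_{j-1}=\sum_k\operatorname{sign}(j-k)\,\pi_k.$$

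We insert (4.1) into the identity

$$\operatorname{Re}\sum_{j=0}^mb_j\,c_j^*h(\nu_j)=0 \tag{4.2}$$

and examine the terms separately.

For any Hermitian $X$ we have $\operatorname{Re}c_j^*X\pi_j=s_j^*Xs_j-s_{j-1}^*Xs_{j-1}$. Hence $M_\infty$ contributes zero to (4.2), while $zP_\ell^{-1}$ contributes

$$-\sum_{j=0}^{m-1}(\nu_{j+1}-\nu_j)\,s_j^*P_\ell^{-1}s_j. \tag{4.3}$$

Next fix a pole $\lambda$ and put $q_j=b_jg_\lambda(\nu_j)\in\mathbb C^n$. Since $M_\lambda^{1/2}\pi_k=(\nu_k-\lambda)q_k$, this pole contributes

$$-\sum_{j,k}\operatorname{sign}(j-k)(\nu_k-\lambda)\operatorname{Re}q_k^*q_j=\frac12\sum_{j,k}|\nu_j-\nu_k|\,q_k^*q_j, \tag{4.4}$$

where we have symmetrized in $j$ and $k$.

If $\lambda\in[\nu_0,\nu_m]$, each component of $M_\lambda^{1/2}y$ belongs to $\mathcal F$ and vanishes at $\lambda$. So (4.4) is nonpositive by admissibility. If $\lambda$ lies outside the interval, we use $\sum_j(\nu_j-\lambda)q_j=0$ and apply Lemma 3.2 to each component, with $\beta=0$ if $\lambda<\nu_0$ and $\alpha=0$ if $\lambda>\nu_m$. Again (4.4) is nonpositive.

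All contributions to (4.2) are thus nonpositive, so (4.3) vanishes. Hence every $s_j$ is zero, and $y(\nu_j)=0$ for all $j$. The Chebyshev property gives $y=0$. $\square$

**Theorem 4.2.** *Let $P$ be weakly hyperbolic, and let $\mathcal F$ be an $\ell$-dimensional space that is admissible on an open interval $\mathcal J$ containing the eigenvalues of $P$. If $y\in\mathcal F^n$ and $P^{-1}y$ is entire, then $y=0$.*

*Proof.* We use induction on $\ell$. Choose the points in (2.1) in $\mathcal J$, as described after Theorem 2.1. If they are distinct, which is always so for $\ell\le2$, apply Lemma 4.1 with $m=\ell$.

Otherwise $P(a)=0$ for some $a\in\mathcal J$. Then $P(z)=(z-a)\widetilde P(z)$ with $\widetilde P$ weakly hyperbolic, and $y(a)=0$ because $P^{-1}y$ is entire. The function $\widetilde y=y/(z-a)$ belongs to $\mathcal F_a^n$, and $\widetilde P^{-1}\widetilde y=P^{-1}y$. Lemma 3.4 and the induction hypothesis give $\widetilde y=0$. $\square$

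We can now prove Theorem 1.3(a), along with a refinement.

**Theorem 4.3.**

(a) *A weakly hyperbolic $P$ is disconjugate.*

(b) *Let $P$ be hyperbolic. A nontrivial combination of modes $e^{\lambda t}v$, where $P(\lambda)v=0$ and the $\lambda$ belong to $m$ consecutive groups, has at most $m-1$ real zeros, counted with multiplicity.*

*Proof.* Put $m=\ell$ in case (a). In each case the solutions in question form a space $\mathcal X$ of dimension $mn$. It contains the functions

$$x(t)=\frac1{2\pi i}\oint e^{tz}P(z)^{-1}r(z)\,dz, \tag{4.5}$$

where $r$ is any vector polynomial and the contour encloses just the eigenvalues concerned.

Suppose that a nonzero member of $\mathcal X$ vanishes to order at least $m_i$ at distinct points $t_i$, where $\sum_im_i=m$. The linear map

$$\mathcal X\to\mathbb C^{mn},\qquad x\mapsto\bigl(x^{(k)}(t_i)\bigr)_{i,\ k<m_i},$$

is then not injective, and hence not surjective. So there are vectors $y_{ik}$, not all zero, with $\sum_{i,k}y_{ik}^*x^{(k)}(t_i)=0$ for all $x\in\mathcal X$. Put $y(z)=\sum_{i,k}y_{ik}z^ke^{t_iz}$. By (4.5),

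$$\oint y(\bar z)^*P(z)^{-1}r(z)\,dz=0$$

for every vector polynomial $r$. Thus $y(\bar z)^*P(z)^{-1}$ has no pole at the enclosed eigenvalues. Since these are real and $P$ is Hermitian, neither has $P^{-1}y$.

The components of $y$ lie in the admissible space of Theorem 3.3(a). Theorem 4.2 in case (a), and Lemma 4.1 in case (b), give $y=0$, a contradiction. $\square$

Part (b) is a matrix form of Descartes' rule of signs. The sign of $v^*P'(\lambda)v$ is constant within a group and alternates between groups. The number of zeros is therefore at most the number of changes of this sign along the spectrum, from the smallest excited eigenvalue to the largest.

Using powers in place of exponentials gives the following algebraic consequences.

**Corollary 4.4.** *Let $P$ be weakly hyperbolic, with all eigenvalues positive or all eigenvalues negative.*

(a) *For every nonzero column vector polynomial $u$, the product $Pu$ has at least $\ell+1$ nonzero coefficients. The same holds for $uP$ when $u$ is a row vector polynomial.*

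(b) *For $0\le k\le\ell$ and every $N\ge1$, the block Toeplitz matrix $[P_{k+i-j}]_{i,j=0}^{N-1}$ is nonsingular, where $P_i=0$ for $i<0$ and $i>\ell$.*

(c) *If $P$ is hyperbolic, then for any $m$ consecutive solvents $S_{a+1},\dots,S_{a+m}$ and any integers $0\le k_1<\dots<k_m$, the block matrix $[S_{a+j}^{k_i}]_{i,j=1}^m$ is nonsingular.*

*Proof.* Replacing $P(z)$ by $(-1)^\ell P(-z)$ if necessary, we may take the eigenvalues to be positive.

(a) If $y=Pu$ has at most $\ell$ terms, then Theorems 3.3(b) and 4.2 give $y=0$, so $u=0$. For rows, take conjugate transposes of the coefficients.

(b) A null vector $(u_j)$ makes $N$ of the $N+\ell$ coefficients of $P(z)\sum_ju_jz^j$ vanish. By (a), it is zero.

(c) Let $(y_i^*)$ be a left null vector, and put $y(z)=\sum_iy_iz^{k_i}$. Then $v^*y(\lambda)=0$ for every eigenpair in the $m$ groups. The pole of $P^{-1}$ at such a $\lambda$ is simple, with a Hermitian residue whose range lies in $\ker P(\lambda)$. So $P^{-1}y$ has no pole there. Lemma 4.1, with $\mu_0>0$, gives $y=0$. $\square$

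## 5. The converse.

Call a matrix polynomial with nonsingular leading coefficient *generic* if it has the following two properties.

1. Its eigenvalues are simple, and the sums $\lambda+\lambda'$ over unordered pairs of eigenvalues, with repetition allowed, are distinct.
2. For each $k=1\colon\ell$, any $kn$ of the vectors
$$u_\lambda=[\,v_\lambda^T,\ \lambda v_\lambda^T,\ \dots,\ \lambda^{k-1}v_\lambda^T\,]^T$$
are linearly independent, where $v_\lambda$ is an eigenvector for $\lambda$.

For Hermitian $P$, property 1 implies that two distinct eigenvalues have the same real part only if they are conjugate.

**Lemma 5.1.** *Almost every polynomial (1.1) is generic.*

*Proof.* First allow arbitrary complex coefficients. Choose $\ell n$ numbers satisfying property 1. Each determinant in property 2 is a nonzero polynomial in the entries of the $v_\lambda$, as is seen by setting $k$ of the vectors equal to each coordinate vector. We can therefore choose the $v_\lambda$ so that none of these determinants vanishes. The determinant with $k=\ell$ shows that some monic polynomial has these eigenpairs.

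The generic set is thus nonempty. It is open in the usual topology and, by elimination of quantifiers over $\mathbb C$, constructible. Its complement therefore lies in the zero set of a nonzero polynomial in the coefficient entries. This polynomial cannot vanish identically on Hermitian coefficients, since they are a real form of the complex coefficient space. $\square$

The proof of the converse uses the impulse response

$$G(t)=\frac1{2\pi i}\oint e^{tz}P(z)^{-1}\,dz, \tag{5.1}$$

where the contour encloses all eigenvalues. For real $t$ it is Hermitian, and its columns solve (1.2). Moreover, $G^{(j)}(0)=0$ for $j<\ell-1$ and $G^{(\ell-1)}(0)=P_\ell^{-1}$.

**Theorem 5.2.** *A generic disconjugate $P$ is hyperbolic.*

*Proof.* For $k=1\colon\ell$ consider the Hermitian block Hankel matrix

$$\Gamma_k(t)=[G^{(i+j)}(t)]_{i,j=0}^{k-1},\qquad t>0.$$

A nonzero null vector $(\xi_j)$ would give a nontrivial solution $\sum_jG^{(j)}(\cdot)\xi_j$ with a zero of order at least $\ell-k$ at $0$ and of order at least $k$ at $t$. Hence $\Gamma_k(t)$ is nonsingular. Its signature, the number of positive eigenvalues minus the number of negative ones, is therefore independent of $t$. We compute it for small and for large $t$.

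As $t\to0$, the congruent matrix $[t^{i+j+1-\ell}G^{(i+j)}(t)]$ tends to $h_k\otimes P_\ell^{-1}$, where

$$h_k=\Bigl[\frac1{(\ell-1-i-j)!}\Bigr]_{i,j=0}^{k-1}$$

and entries with a negative argument are zero. After row $i$ is multiplied by $(\ell-1-i)!$, column $j$ consists of the values of a monic polynomial of degree $j$ at the decreasing points $\ell-1-i$. By Vandermonde's formula, $\det h_k$ has sign $(-1)^{k(k-1)/2}$. The successive pivots of $h_k$ thus alternate in sign, and

$$\operatorname{signature}\Gamma_k(t)=n\sum_{j=1}^k(-1)^{j-1}. \tag{5.2}$$

For large $t$ we use the residue expansion

$$\Gamma_k(t)=\sum_\lambda\gamma_\lambda e^{\lambda t}u_\lambda u_{\bar\lambda}^*,\qquad\gamma_\lambda=\bigl(v_{\bar\lambda}^*P'(\lambda)v_\lambda\bigr)^{-1}.$$

By the Cauchy–Binet formula and property 2, $\det\Gamma_k(t)$ is a sum of terms $c_{\mathcal S}\exp(t\sum_{\lambda\in\mathcal S}\lambda)$ with $c_{\mathcal S}\ne0$, one for each set $\mathcal S$ of $kn$ eigenvalues.

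Order the eigenvalues by decreasing real part, and now let $\mathcal S$ consist of the first $kn$. If $\mathcal S$ separated a conjugate pair, the determinant would have exactly two dominant terms, conjugate to each other and with nonreal exponents. It would then change sign, which is impossible. So $\mathcal S$ is closed under conjugation, and its real parts are strictly larger than those of the remaining eigenvalues.

Let $U$ be the nonsingular matrix with columns $u_\lambda$, $\lambda\in\mathcal S$, and let $e_\lambda$ denote the corresponding coordinate vectors. Then

$$U^{-1}\Gamma_k(t)U^{-*}=\sum_{\lambda\in\mathcal S}\gamma_\lambda e^{\lambda t}e_\lambda e_{\bar\lambda}^*+O(e^{ct}),\qquad c<\min_{\lambda\in\mathcal S}\operatorname{Re}\lambda.$$

The remainder is eventually smaller in norm than the least singular value of the sum. In the sum, a conjugate pair contributes zero to the signature and a real eigenvalue contributes $\operatorname{sign}\gamma_\lambda$. Comparing with (5.2) for successive $k$, we find that the $k$th batch of $n$ eigenvalues is real, with $\operatorname{sign}\gamma_\lambda=(-1)^{k-1}$ throughout.

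As $\mu$ passes through a simple eigenvalue $\lambda$, exactly one eigenvalue of the matrix $P(\mu)$ crosses zero, and its derivative has the sign of $\gamma_\lambda$. Let $\mu$ decrease from $+\infty$, where $P(\mu)>0$. After the $k$th batch we have $(-1)^kP(\mu)>0$. So $P$ is hyperbolic by Theorem 2.1(a). $\square$

*Proof of Theorem 1.3.* Part (a) is Theorem 4.3(a), and part (b) follows from Lemma 5.1 and Theorem 5.2.

For (c), hyperbolicity is an open condition by Theorem 2.1(a), which together with (a) gives one direction. Conversely, suppose that an open neighborhood of $P$ consists of disconjugate polynomials. By (b), each of its members is a limit of hyperbolic polynomials, and hence is weakly hyperbolic. If $\xi^*P(\lambda)\xi$ had a multiple zero for some unit vector $\xi$, an arbitrarily small real polynomial $r$ of degree less than $\ell$ would give $\xi^*P(\lambda)\xi+r(\lambda)$ a nonreal zero. Then $P+rI$ would not be weakly hyperbolic. So $P$ is hyperbolic. $\square$

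## 6. Disconjugate quadratics and cyclic reduction.

For $\ell=2$ we can describe the disconjugate polynomials without any genericity assumption. Write $Q(\lambda)=\lambda^2A+\lambda B+C$, with Hermitian coefficients and $A>0$. The iteration used in [5], [6] starts from $(A_0,B_0,C_0)=(A,B,C)$ and sets

$$\begin{aligned}A_{k+1}&=A_kB_k^{-1}A_k,\\ B_{k+1}&=B_k-A_kB_k^{-1}C_k-C_kB_k^{-1}A_k,\\ C_{k+1}&=C_kB_k^{-1}C_k.\end{aligned} \tag{6.1}$$

For entire $f$ put $G[f]=\frac1{2\pi i}\oint f(z)Q(z)^{-1}dz$, so that $G(t)=G[e^{tz}]$. Let $g_j=-G[(-z)^j]$.

**Lemma 6.1.** *Iteration (6.1) is well defined with $B_k>0$ for all $k\ge0$ if and only if $g_{2^k}>0$ for all $k\ge0$.*

*Proof.* Near infinity, $Q(z)^{-1}=\sum_{j\ge1}g_j(-z)^{-j-1}$, with $g_1=A^{-1}$ and $g_2=A^{-1}BA^{-1}$. For $Q_k(z)=z^2A_k+zB_k+C_k$ we have $Q_{k+1}(-z^2)=Q_k(-z)B_k^{-1}Q_k(z)$, and hence

$$Q_{k+1}(-z^2)^{-1}=\frac{Q_k(-z)^{-1}-Q_k(z)^{-1}}{2z}.$$

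Each step therefore replaces the sequence $(g_j)$ by $(g_{2j})$. As long as $B_0,\dots,B_{k-1}$ are nonsingular, so is $A_k$, and $g_{2^{k+1}}=A_k^{-1}B_kA_k^{-1}$. The result follows by induction. $\square$

**Theorem 6.2.** *For a Hermitian quadratic $Q$ with $A>0$, conditions (a)–(c) below are equivalent. If $B>0$ and $C\ge0$, they are also equivalent to (d).*

(a) *$Q$ is disconjugate.*

(b) *$G(t)>0$ for all $t>0$.*

(c) *The eigenvalues $\lambda$ are real, and*

$$Q(z)^{-1}=\sum_\lambda\Bigl(\frac{R_\lambda}{z-\lambda}+\frac{R'_\lambda}{(z-\lambda)^2}\Bigr),$$

*where every $R'_\lambda\ge0$ and $\sum_{\lambda>\sigma}R_\lambda\ge0$ for every real $\sigma$.*

(d) *Iteration (6.1) is well defined and $B_k>0$ for all $k$.*

*Proof.* The solutions vanishing at $0$ are the functions $G(t)\xi$, and $G(t)=tA^{-1}+O(t^2)$. Translation invariance shows that (a) and (b) are equivalent, and that they imply $G(t)<0$ for $t<0$.

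When $B>0$ and $C\ge0$ there is no positive eigenvalue. A zero eigenvalue is then semisimple, since $Cx_0=0$ and $Bx_0+Cx_1=0$ imply $x_0^*Bx_0=0$.

Suppose that (c) holds. Since $\sum_\lambda R_\lambda=0$,

$$G[f]=\int_{\mathbb R}f'(\sigma)\sum_{\lambda>\sigma}R_\lambda\,d\sigma+\sum_\lambda f'(\lambda)R'_\lambda.$$

For $f(z)=z$ this equals $A^{-1}>0$. Changing the weights of the semidefinite terms to other positive weights preserves definiteness. Taking $f(z)=e^{tz}$ gives (b). If $B>0$ and $C\ge0$, the nonzero terms occur only at negative $\sigma$ and $\lambda$, so we may take $f(z)=-(-z)^j$. Lemma 6.1 then gives (d).

It remains to deduce (c) from (a) or from (d). We treat both implications together.

*Step 1: linearization.* Put

$$T=\begin{bmatrix}0&I\\-A^{-1}C&-A^{-1}B\end{bmatrix},\qquad\langle x,y\rangle=-y^*\begin{bmatrix}B&A\\A&0\end{bmatrix}x.$$

The form has $n$ positive and $n$ negative squares, and $T$ is self-adjoint with respect to it. The form vanishes on the space $\mathcal U$ of vectors $x=(0,A^{-1}\xi)$, and for these vectors

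$$\langle(zI-T)^{-1}x,x\rangle=-\xi^*Q(z)^{-1}\xi. \tag{6.2}$$

In case (a) take $\varphi(z)=e^{-hz}$, with $h>0$ so small that $h|\operatorname{Im}\lambda|<\pi$ for all eigenvalues. In case (d) take $\varphi(z)=-z$. Then $\Phi=\varphi(T)$ has the same Jordan structure as $T$, with real eigenvalues corresponding to real eigenvalues. It has no negative eigenvalue, and a zero eigenvalue is semisimple. By the first paragraph of the proof, or by Lemma 6.1,

$$\langle\Phi^Nx,x\rangle>0\quad\text{for }0\ne x\in\mathcal U,\quad N=1,2,4,\dots. \tag{6.3}$$

By the canonical form for such pairs [4, Thm. 5.1.1], $\mathbb C^{2n}$ is an orthogonal sum of $\Phi$-invariant blocks of two kinds.

- A *real block* has a Jordan chain $e_1,\dots,e_d$ for a real eigenvalue $\alpha$. There is a sign $\delta=\pm1$ such that $\langle e_i,e_j\rangle=\delta$ if $i+j=d+1$, and all other products are zero.
- A *nonreal block* consists of two Jordan chains of equal length, for conjugate eigenvalues. The form vanishes on the span of each chain.

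In a real block $\mathcal B$ with $r$ negative squares, let $\mathcal N_{\mathcal B}=\operatorname{span}(e_1,\dots,e_r)$. In a nonreal block, let $\mathcal N_{\mathcal B}$ be the span of one chain. The sum $\mathcal N$ of these spaces has dimension $n$, and $\langle\Phi^Nx,x\rangle\le0$ on it for every integer $N\ge0$. By (6.3),

$$\mathbb C^{2n}=\mathcal U\oplus\mathcal N. \tag{6.4}$$

Projecting $\mathcal U\cap(\mathcal B+\mathcal N)$ onto $\mathcal B$ therefore gives a complement $\mathcal U_{\mathcal B}$ of $\mathcal N_{\mathcal B}$ in $\mathcal B$. The discarded components contribute nonpositive terms. So on $\mathcal U_{\mathcal B}$ the inequalities (6.3) hold, and also $\langle x,x\rangle\ge0$.

*Step 2: there are no nonreal blocks.* In such a block, $\mathcal U_{\mathcal B}$ contains a vector $x=e+u$, where $u\in\mathcal N_{\mathcal B}$ and $e$ is the eigenvector of the other chain. Then $\langle\Phi^Nx,x\rangle=\operatorname{Re}(c\zeta^N)$ for a constant $c$ and a number $\zeta$ with argument $\theta\in(0,\pi)$. We have $c\ne0$ and $\operatorname{Re}c\ge0$, so the arc on which $\operatorname{Re}(ce^{i\psi})>0$ is $(-a,\pi-a)$ for some $a\in[0,\pi]$.

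By (6.3), every $2^k\theta$ lies in this arc modulo $2\pi$. Thus $\theta\in(0,\pi-a)$. If $2^k\theta\in(0,\pi-a)$, then $0<2^{k+1}\theta<2\pi-a$, and so $2^{k+1}\theta\in(0,\pi-a)$ as well. This cannot hold for all $k$.

*Step 3: a real block with $d\ge2$ has $d=2$ and $\delta=1$.* Here $\alpha>0$. For $r=i+j-d-1\ge0$ we have

$$\langle\Phi^Ne_i,e_j\rangle=\delta\binom Nr\alpha^{N-r},$$

and the product is zero when $r<0$. The space $\mathcal U_{\mathcal B}$ contains a vector congruent to $e_d$ modulo $\mathcal N_{\mathcal B}$. Its leading term in (6.3) forces $\delta=1$.

If $d\ge3$, then $\mathcal N_{\mathcal B}\subseteq\operatorname{span}(e_1,\dots,e_{d-2})$, and $\mathcal U_{\mathcal B}$ also contains a vector congruent to $e_{d-1}$. The Gram determinant of these two vectors for the form (6.3) is asymptotic to

$$\alpha^{2N}\Bigl(\frac N\alpha\Bigr)^{2d-4}\Bigl(\frac1{(d-1)!\,(d-3)!}-\frac1{((d-2)!)^2}\Bigr)<0,$$

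a contradiction.

Thus $Q^{-1}$ has only real poles, of order at most two. If $\Pi$ is the spectral projector of $T$ at $\lambda$ and $\alpha=\varphi(\lambda)$, then (6.2) gives

$$0\le\langle(\Phi-\alpha I)\Pi x,x\rangle=-\varphi'(\lambda)\,\xi^*R'_\lambda\xi.$$

Since $\varphi'(\lambda)<0$, we have $R'_\lambda\ge0$.

*Step 4: the partial sums.* Let $s>0$ not be an eigenvalue of $\Phi$, and let $\mathcal E$ be the sum of the blocks with $\alpha<s$. By (6.4), the dimension of $\mathcal U_0=\mathcal U\cap(\mathcal E+\mathcal N)$ equals the number $p$ of positive squares on $\mathcal E$. We claim that $\mathcal U_0\subseteq\mathcal E$.

Let $x\in\mathcal U_0$. Its component in $\mathcal E$ contributes $O(s^N)$ to $\langle\Phi^Nx,x\rangle$, and all other contributions are nonpositive. A nonzero component in a block with $d=1$ and $\alpha>s$ would contribute a negative multiple of $\alpha^N$, contradicting (6.3). So these components vanish, and $\langle\Phi^Nx,x\rangle=O(s^N)$.

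In a block with $d=2$ and $\alpha>s$, the component of $x$ has the form $ce_1$. Choose $y\in\mathcal U$ with $y-e_2\in\mathcal N$. Then

$$\langle\Phi^Nx,y\rangle=c\alpha^N+O(s^N),\qquad0<\langle\Phi^Ny,y\rangle\le O(N\alpha^N).$$

The Cauchy–Schwarz inequality for the form (6.3) forces $c=0$. This proves the claim.

Finally, let $x=(0,A^{-1}\xi)\in\mathcal U$ have component $x_{\mathcal E}$ in $\mathcal E$. The form vanishes on $\mathcal U_0$, and $x_{\mathcal E}$ is orthogonal to $\mathcal U_0$. If $\langle x_{\mathcal E},x_{\mathcal E}\rangle>0$, then $\mathcal U_0$ and $x_{\mathcal E}$ would span a nonnegative subspace of $\mathcal E$ of dimension $p+1$, which is impossible. By (6.2),

$$\sum_{\varphi(\lambda)<s}\xi^*R_\lambda\xi=-\langle x_{\mathcal E},x_{\mathcal E}\rangle\ge0.$$

As $\varphi$ is decreasing, this completes the proof of (c). $\square$

The theorem gives a mechanical meaning to a negative outcome of the test in [5]. For $A,B>0$ and $C\ge0$, some $B_k$ fails to be positive definite exactly when some nontrivial free motion passes through equilibrium twice.

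## 7. Root squaring in arbitrary degree.

Let $\ell\ge2$. A real shift of $\lambda$ does not affect hyperbolicity, so an eigenvalue bound lets us arrange that all eigenvalues have positive real part. All norms in this section are 1-norms.

**Algorithm 7.1** (hyperbolicity test). *Given $P$ whose eigenvalues have positive real part, this algorithm looks for points that certify that $P$ is hyperbolic.*

Set $P^{(0)}=P_\ell^{-1}P$. For $k=0,1,2,\dots$:

1. Form $X_j=-(P_j^{(k)})^{-1}P_{j-1}^{(k)}$ for $j=1\colon\ell$.
2. Set $\mu_j=\bigl(\|X_j\|/\|X_{j+1}^{-1}\|\bigr)^{1/2^{k+1}}$ for $j=1\colon\ell-1$.
3. If $\mu_1<\dots<\mu_{\ell-1}$ and $(-1)^{\ell-j}P(\mu_j)>0$ for $j=1\colon\ell-1$, report that $P$ is hyperbolic and stop.
4. Find the monic matrix polynomial $L$ of degree $\ell$ for which $LP^{(k)}$ is even, and define $P^{(k+1)}(\lambda^2)=L(\lambda)P^{(k)}(\lambda)$.

Step 4 is a linear system of order $\ell n$, obtained by setting the $\ell$ odd coefficients of the product to zero. For $P(\lambda)=Q(-\lambda)$ with $Q$ overdamped it gives

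$$P^{(k)}(\lambda)=A_k^{-1}(\lambda^2A_k-\lambda B_k+C_k),$$

so the iteration is then (6.1) in monic form. As in [5], the definiteness test is applied to the original polynomial. A positive report is correct by Theorem 2.1(a).

For quadratics, definiteness of the $B_k$ prevents breakdown. In higher degree Corollary 4.4 takes its place.

**Theorem 7.2.** *Let $P$ be weakly hyperbolic with positive eigenvalues.*

(a) *Every linear system in step 4 is nonsingular, and so is every coefficient of every $P^{(k)}$. Hence Algorithm 7.1 does not break down.*

(b) *Suppose that $P$ is hyperbolic. Let $\lambda_j^-$ and $\lambda_j^+$ be the smallest and largest eigenvalues in group $j$, and put*

$$\rho=\max_{j<\ell}\frac{\lambda_j^+}{\lambda_{j+1}^-}<1,\qquad\kappa=\max_j\|V_j\|\,\|V_j^{-1}\|.$$

*Then the algorithm stops no later than the first $k$ for which $\rho^{2^k}<1/(9\kappa^2)$.*

*Proof.* Write $N=2^k$.

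(a) Once $P^{(k)}$ has been constructed, $P^{(k)}(\lambda^N)$ is a polynomial left multiple of $P(\lambda)$. If $\xi^*P_j^{(k)}=0$, then $\xi^*P^{(k)}(\lambda^N)$ has at most $\ell$ terms. It vanishes by Corollary 4.4(a), and so $\xi=0$ because $P^{(k)}$ is monic.

A solution of the homogeneous system in step 4 is a row polynomial $r$ of degree less than $\ell$ for which $rP^{(k)}$ is even. This product has degree less than $2\ell$, so it has at most $\ell$ terms. Substituting $\lambda^N$ for $\lambda$ and applying Corollary 4.4(a) gives $r=0$.

(b) Assume that $\rho^N<1/(9\kappa^2)$. The matrices $Z_j=S_j^N$ are solvents of $P^{(k)}$. By Corollary 4.4(c), no other monic polynomial of degree $\ell$ has all these solvents. We construct such a polynomial by a fixed point argument.

Given matrices $E_j,F_j$ of norm at most $1/2$, for $j=1\colon\ell$, put

$$Y_j=(I+E_j)Z_j(I+F_j)^{-1}.$$

Then

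$$\tfrac13\le\frac{\|Y_j\|}{(\lambda_j^+)^N}\le3\kappa,\qquad\tfrac13\le\|Y_j^{-1}\|(\lambda_j^-)^N\le3\kappa. \tag{7.1}$$

Define

$$E_j'=\sum_{d=1}^{\ell-j}(-1)^dY_{j+1}^{-1}\cdots Y_{j+d}^{-1}Z_j^d,\qquad F_j'=\sum_{d=1}^{j-1}(-1)^dY_{j-1}\cdots Y_{j-d}Z_j^{-d}.$$

By (7.1), each of these has norm at most $\kappa\sum_{d\ge1}(3\kappa\rho^N)^d\le1/2$. Brouwer's theorem gives a fixed point of the map $(E,F)\mapsto(E',F')$.

At this fixed point put $\widehat P_\ell=I$ and $\widehat P_{j-1}=-\widehat P_jY_j$. Then

$$\widehat P_j^{-1}\Bigl(\sum_i\widehat P_iZ_j^i\Bigr)Z_j^{1-j}=(I+E_j)Z_j-Y_j(I+F_j)=0.$$

Hence $\widehat P=P^{(k)}$ and $X_j=Y_j$. By (7.1), the points in step 2 satisfy

$$\frac1{9\kappa}\le\frac{\mu_j^{2N}}{(\lambda_j^+\lambda_{j+1}^-)^N}\le9\kappa.$$

Since $9\kappa<\rho^{-N}$, it follows that $\lambda_j^+<\mu_j<\lambda_{j+1}^-$. The matrix $(-1)^{\ell-j}P(\mu)$ is positive definite throughout this gap, so step 3 succeeds. $\square$

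Theorem 7.2 concerns exact arithmetic. We have not analyzed rounding errors or compared the cost with that of [15]. On a polynomial that is not hyperbolic, the algorithm never gives a positive report, but it may break down or run indefinitely.

## 8. Examples.

For Hermitian $H_1>H_2$, the quadratic

$$Q(z)=(zI-H_2)(H_1-H_2)^{-1}(zI-H_1)$$

satisfies $Q(z)^{-1}=(zI-H_1)^{-1}-(zI-H_2)^{-1}$. It is therefore Hermitian, with $A>0$ and real eigenvalues. Up to congruence, this is the construction used in [5, Sec. 6].

Condition (c) of Theorem 6.2 now says that, for every $\sigma$, the spectral projector of $H_1$ for $(\sigma,\infty)$ dominates that of $H_2$. This is the *spectral order* of Olson [16]. For this family, the equivalence of (b) and (c) is essentially Olson's characterization of that order by powers.

First take $H_1=\operatorname{diag}(-1,-3)$, and obtain $H_2$ from $\operatorname{diag}(-2,-4)$ by a rotation through a small nonzero angle. Then $A$, $B$, and $C$ are positive definite, and the eigenvalues are $-1,-2,-3,-4$. Condition (c) fails for $-3<\sigma<-2$. So some motion passes through equilibrium twice, although no mode oscillates.

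Next take $H_1=\operatorname{diag}(-1,-2,-4)$, and let $H_2$ have eigenvalues $-3,-5,-6$, with eigenvectors

$$(1,1,0)^T,\qquad(1,-1,1)^T,\qquad(1,-1,-2)^T.$$

Then

$$H_1-H_2=\frac16\begin{bmatrix}19&-7&-2\\-7&13&2\\-2&2&10\end{bmatrix}>0.$$

The spectral order holds, because the first eigenvector lies in the span of the first two coordinate vectors. Also $C^{-1}=H_2^{-1}-H_1^{-1}>0$, and $B=Ag_2A>0$ by the integral formula in the proof of Theorem 6.2. Thus $Q$ is disconjugate and every $B_k$ is positive definite.

However, the signs of the residues at $-1,\dots,-6$ are $+,+,-,+,-,-$. So $Q(\mu)$ has a positive eigenvalue for every real $\mu$, and $Q$ is not even weakly hyperbolic. Nor is it congruent to a direct sum, since its six eigenvectors cannot be divided between two complementary proper subspaces. The exceptional set in Theorem 1.3(b) is therefore needed, and it contains more than weakly hyperbolic and decoupled systems.

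Two questions remain open. One is to describe this exceptional set for $\ell\ge3$. The other is whether, for hyperbolic $P$ with negative eigenvalues, Corollary 4.4(b) extends to every square block submatrix of $[P_{i-j}]$ with nonzero diagonal blocks, as it does for $n=1$.
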